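# The Critical Weight of the Integral Term in Quasi Time Optimal Control of Chain Type Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasi time optimal receding horizon control minimizes the sum of the horizon $T\ge T_{\min}$, an integral term with weight $\varepsilon$ and a terminal penalty with weight $\rho$. We ask how large $\varepsilon$ must be for the optimal cost to be less sensitive to the initial state than the minimum time is. We answer this for control-affine plants of order $n\ge2$ with one bounded input that are of chain type near the target. Controllable linear plants and feedback linearizable plants are of this type.

For the control cost $Ru^2$, with the smaller control bound scaled to 1, the critical weight is $\varepsilon^*=1/(RP_{n-1}(z_n)^2)$, where $P_j$ are the Legendre polynomials and $z_n$ is the largest zero of $P_n+P_{n-1}$. Above $\varepsilon^*$ the value function is locally Lipschitz, uniformly for large $\rho$. Below $\varepsilon^*$, if $T_{\min}$ is small enough, its Lipschitz constant near the final braking arc grows like $\rho^{(n-1)/(2n-1)}$. For a continuous convex control cost $\lambda$, the uniform Lipschitz bound holds for all positive $\varepsilon$ and $T_{\min}$ if and only if $|\lambda'|^{n/(n-1)}$ is non-integrable at both control bounds.

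**Introduction.** A driver who brakes with full force and is due to stop exactly at the line has nothing in reserve. The slightest push makes the car overshoot, and the correction takes a time out of proportion to the push. For a controllable linear plant of order $n$ with one bounded input, a displacement $\eta$ can cost a time of order $\eta^{1/n}$ (see [2, Chapter IV] for the Hölder continuity of the minimum time).

The quasi time optimal receding horizon controller (QTO–RHC) of Bania [1] is meant to soften this behaviour. It begins with the cost $T+\rho q(x(T))$. Near the target it adds a term $\varepsilon\int L\,dt$ and raises $\varepsilon$ gradually from zero. Bania proves convergence of the closed loop and expects the gradual change to balance speed, precision and sensitivity. This suggests a question: *at what value of $\varepsilon$ does the integral term reduce the order of the sensitivity, and how much speed is lost at that point?* We measure sensitivity by the Lipschitz constant of the value function and precision by the predicted terminal error.

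Variable horizon and dual-mode controllers are studied in [8, 10], mainly with regard to feasibility and stability. The sum of time and a quadratic cost is treated in [13] without control bounds. With bounds, Ito and Kunisch [7] use a small quadratic control cost to regularize the time optimal problem, and Silva and Trélat [11] give another smoothing. Both works concern the limit of vanishing regularization. Motta and Sartori [9] study the regularity of the minimum time under an energy bound.

The closest results are those of Colombo, Nguyen and Nguyen [4], who describe the non-Lipschitz points of the minimum time by the vanishing of the Hamiltonian, and of Cannarsa and Rifford [3], who derive regularity of a value function from the absence of singular minimizers. We use the latter principle. To our knowledge, the weights for which such minimizers are absent from the mixed problem have not been determined.

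Let the control cost be $Ru^2$, with $|u|\le1$, and let the terminal condition be $x(T)=0$. A normal extremal with free horizon that ends unsaturated satisfies $\varepsilon Ru(T)^2=1$, so one might expect the change at $\varepsilon R=1$. However, full braking is an abnormal extremal and remains optimal much longer. For plants of chain type (Definition 1.1) and short braking arcs, the change occurs at $\varepsilon R=9$ if $n=2$, at $\varepsilon R\approx21.85$ if $n=3$, and at about $2.57n^2$ for large $n$. These numbers depend neither on the plant nor on the state cost.

On short braking arcs lasting at least $T_{\min}$, a smaller weight leaves the time optimal control and its Hölder exponent unchanged. A larger weight makes the value function Lipschitz, but lengthens the manoeuvre by a factor that is asymptotically at least $3$, $4+\sqrt6$ and about $0.69n^2$, respectively. A control cost that is steep enough at the bounds removes this conflict.

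There are six chapters. The first describes the plants, and the second defines the problem and its sensitivity. The third finds the best rate at which time can be exchanged for energy during braking. The critical weight is obtained in the fourth chapter, and general convex control costs are treated in the fifth. The sixth contains examples.

**Notation.** The Euclidean norm is $|x|$ and the unit vectors are $e_1,\dots,e_n$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\rho$. We write $\alpha\asymp\beta$ if $c\beta\le\alpha\le C\beta$. The indicator function of $(1,\infty)$ is $\chi$. The variable $s$ denotes time to go, so $u(s)$ is the control applied $s$ time units before the end. The *moments* of $u$ are the $n$ integrals $\int s^{j-1}u(s)\,ds$, $j=1,\dots,n$.

**1. Equations of the system and its behaviour near the target.** Consider the plant
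$$\dot x=f(x,u)=f_0(x)+uf_1(x),\qquad x\in R^n,\quad n\ge2,\quad u\in U=[-m,1],\quad m\ge1, \tag{1.1}$$
where $f_0,f_1$ are of class $C^\infty$ and $f_0(0)=0$. Any bounds $u_{\min}<0<u_{\max}$ take this form after scaling $u$ and, if necessary, changing its sign. Controls are measurable.

We assume that trajectories starting in a bounded set remain bounded on bounded time intervals, uniformly in the control. The set of states that can be steered to zero in finite time is denoted by $X$. Put $D_h=\mathrm{diag}(h,h^2,\dots,h^n)$.

**Definition 1.1.** The plant is of *chain type* if, in some smooth local coordinates centred at zero,
$$\dot x_1=u+r_1(x,u),\qquad \dot x_j=x_{j-1}+r_j(x,u),\quad j=2,\dots,n,$$
where $r_j(D_hx,u)=O(h^j)$ as $h\to0$, for all $x,u$ and $j=1,\dots,n$. □

Controllable linear plants and plants that are feedback linearizable at zero are of chain type, with $r_2=\dots=r_n=0$. So is every second order plant with a controllable linearization. There, after a linear change of variables, the only offending term is $\gamma x_1u$ in $r_2$, and it is removed by replacing $x_2$ with $x_2-\gamma x_1^2/2$.

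**Throughout the paper the plant is assumed to be of chain type.** Local calculations are made in the coordinates of Definition 1.1.

We use the standard method of dilations [6]. The substitution $x(t)=D_hy(t/h)$ gives
$$\dot y=Ay+e_1u+hg(h,y,u), \tag{1.2}$$
where $Ae_j=e_{j+1}$ for $j<n$, $Ae_n=0$, and $g_j=h^{-j}r_j(D_hy,u)$. By Taylor's formula, $g$ is smooth also at $h=0$. For $h=0$, system (1.2) is a chain of integrators, and a control contributes $\int s^{j-1}u(s)\,ds/(j-1)!$ to the $j$-th terminal coordinate.

Let $a\in\{-m,1\}$ and let $\tau>0$ be small. We denote by $x^a_\tau$ the state that the control $u\equiv a$ brings to zero in time $\tau$. This trajectory is the *braking arc*. We abbreviate $x_\tau=x^1_\tau$.

**Lemma 1.1.**

1. Every sufficiently small $x$ can be steered to zero in time at most $C|x|^{1/n}$.
2. Let $S>1$. Let $v:[0,S]\to U$ have the same moments on $[0,S]$ as $a\chi$, and let $\sup_{[0,1]}|v|<1$. Then, for small $h$, the state $x^a_{(S-1)h}$ is steered to zero in time $Sh$ by a control $v_h(s/h)\in U$, where $v_h-v$ vanishes outside $[0,1]$ and is uniformly $O(h)$.

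*Proof*: Add to a control of (1.2) a polynomial of degree less than $n$, restricted to $s\in[0,1]$. The terminal state depends smoothly on this polynomial, on $h$ and on the initial state. At $h=0$ its derivative with respect to the polynomial is invertible, because such a polynomial is determined by its moments.

Apply the implicit function theorem at the zero trajectory on a unit interval. It gives $r>0$ such that, for all small $h$, every $y$ with $|y|\le r$ is steered to zero in unit time with $|u|\le1$. The choice $h=(|x|/r)^{1/n}$ proves 1.

For 2, the initial state $D_h^{-1}x^a_{(S-1)h}$ is obtained by solving (1.2) backwards from zero, so it is smooth in $h$. At $h=0$ the control $a\chi$ brings it to zero, and therefore so does $v$. The implicit function theorem gives a correction of size $O(h)$. The corrected control lies in $U$ because $\sup_{[0,1]}|v|<1$. □

**Lemma 1.2.** Let the controls $u$ and $\bar u$ steer $x_0+\zeta$ and $x_0$, respectively, to zero in the same sufficiently small time $T$. Put $w=u-\bar u$. Then
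$$\int_0^Tk(s)w(s)\,ds=-\Phi\zeta,\qquad \Phi=I+O(T),\qquad k_j(s)=\frac{s^{j-1}}{(j-1)!}\bigl(1+O(s)\bigr), \tag{1.3}$$
uniformly in the two controls. The same estimate of $k$ holds for the input-to-terminal-state kernel of the linearization along any trajectory ending at zero, for small $s$.

*Proof*: The difference $\xi=x-\bar x$ of the two trajectories satisfies
$$\dot\xi=\hat A\xi+f_1(\bar x)w,\qquad \hat A=\int_0^1f_x(\bar x+\vartheta\xi,u)\,d\vartheta .$$
Let $\Phi(s)$ be the transition matrix over the last $s$ time units. Put $k(s)=\Phi(s)f_1(\bar x(s))$ and $\Phi=\Phi(T)$. The first two relations in (1.3) follow.

Now use (1.2) with $h=s$. During the last $s$ time units, $D_s^{-1}x$ and $D_s^{-1}\bar x$ are uniformly bounded. Hence on this interval
$$sD_s^{-1}\hat AD_s=A+O(s),\qquad sD_s^{-1}f_1(\bar x)=e_1+O(s).$$
It follows that $sD_s^{-1}k(s)=e^Ae_1+O(s)$, which is the third relation. The linearization is the case $u=\bar u$, $\zeta=0$. □

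**2. Optimal control problem and its sensitivity.** Let $T_{\min}>0$ and let $\Omega$ be a compact neighbourhood of zero. At each sampling moment the controller of [1] solves the following problem.

**Problem** $\mathbf P_\rho(x_0)$: Find $T\ge T_{\min}$ and $u:[0,T]\to U$ that minimize
$$J=T+\varepsilon\int_0^T\bigl(G(x)+\lambda(u)\bigr)dt+\rho q(x(T)) \tag{2.1}$$
subject to (1.1), $x(0)=x_0$ and $x(T)\in\Omega$. In problem $\mathbf P_\infty(x_0)$ the penalty is replaced by the condition $x(T)=0$. □

Here $\varepsilon\ge0$, and we assume the following.

- The function $G$ is $C^1$ and nonnegative, with $G(0)=0$.
- The function $\lambda$ is convex, continuous and nonnegative on $U$, with $\lambda(0)=0$.
- The function $q$ is $C^2$, with $q(0)=0$ and $q(x)\ge c|x|^2$.

The quadratic costs of [1, Chapter 5] are a special case. For $x_0\in X$ a solution exists, by weak compactness of the controls and convexity of $\lambda$. The optimal cost is denoted by $V_\rho(x_0)$.

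**Definition 2.1.** For a closed ball $Z\subset X$, let $\Lambda_\rho(Z)$ be the Lipschitz constant of $V_\rho$ on $Z$. Let $\mu_\rho(Z)$ be the supremum of $|x(T)|$ over all solutions of $\mathbf P_\rho(x_0)$ with $x_0\in Z$. The problem is *regular* if, for every such ball,
$$\Lambda_\rho(Z)=O(1),\qquad \mu_\rho(Z)=O(1/\rho)\qquad\text{as }\rho\to\infty.\quad\square$$

The following estimates hold for every weight, including $\varepsilon=0$.

**Lemma 2.1.** The set $X$ is open. On each closed ball $Z\subset X$, the function $V_\infty$ is Hölder continuous with exponent $1/n$, and for large $\rho$
$$\mu_\rho\le C\rho^{-n/(2n-1)},\qquad \Lambda_\rho\le C(1+\rho\mu_\rho),\qquad 0\le V_\infty-V_\rho\le C\mu_\rho^{1/n}. \tag{2.2}$$

*Proof*: Apply a solution of $\mathbf P_\infty(x)$ to a nearby state $x'$. The trajectory ends within $C|x-x'|$ of zero and can be completed by Lemma 1.1. Thus $X$ is open and $V_\infty$ is locally bounded. Optimal horizons and trajectories starting in $Z$ are then uniformly bounded, so the same construction gives the Hölder estimate.

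Since $V_\rho\le V_\infty$, these bounds also hold for finite $\rho$, and $\mu_\rho\to0$. In particular, the constraint $x(T)\in\Omega$ is inactive for large $\rho$. Completing an optimal trajectory with terminal state $\omega$ gives
$$V_\rho\le V_\infty\le V_\rho-\rho q(\omega)+C|\omega|^{1/n}.$$
This proves the first and third estimates.

Finally, apply a solution of $\mathbf P_\rho(x)$ to a nearby $x'\in Z$. We obtain
$$V_\rho(x')-V_\rho(x)\le C(1+\rho\mu_\rho)|x-x'|+C\rho|x-x'|^2 .$$
Dividing a segment in $Z$ into arbitrarily short parts proves the second estimate. □

By (2.2), $V_\infty$ is locally Lipschitz whenever the problem is regular.

We say that a control *ends saturated* if it equals one endpoint of $U$ almost everywhere on a final interval. The next lemma adapts the argument that excludes singular minimizers (compare [3]).

**Lemma 2.2.** If no solution of $\mathbf P_\infty(x_0)$, $x_0\in X$, ends saturated, then the problem is regular.

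*Proof*: By (2.2), it suffices to bound $\rho\mu_\rho$. Suppose that there are solutions $(u_i,T_i)$ starting in $Z$, with $\rho_i\to\infty$, whose terminal states $\omega_i$ satisfy $\rho_i|\omega_i|\to\infty$.

Extend the controls by zero to a common interval. Along a subsequence, the initial states and the horizons converge, the controls converge weakly to some $u$, and the trajectories $x_i$ converge uniformly. The limit trajectory ends at zero. By lower semicontinuity of the cost, the inequality $V_{\rho_i}\le V_\infty$ and the continuity of $V_\infty$, it solves $\mathbf P_\infty$.

The terminal constraint for $u_i$ is inactive. Hence, by the maximum principle for the fixed horizon $T_i$, the value $u_i(t)$ minimizes
$$\varepsilon\lambda(v)+v\,\psi_i(t)^Tf_1(x_i(t)),\qquad v\in U, \tag{2.3}$$
for almost all $t$. Here $-\dot\psi_i=f_x^T\psi_i+\varepsilon\nabla G$ and $\psi_i(T_i)=\rho_i\nabla q(\omega_i)$. The Hessian of $q$ at zero is positive definite, so $N_i=|\psi_i(T_i)|\to\infty$.

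The adjoint equation is affine in the control. Along a further subsequence, $\psi_i/N_i$ therefore converges uniformly to a nonzero solution of the homogeneous adjoint equation. Near the end of the limit trajectory,
$$\psi_i^Tf_1(x_i)/N_i\to p^Tk(s)$$
for some $p\ne0$, with $k$ as in Lemma 1.2.

By (1.3), $p^Tk(s)$ is nonzero for small $s>0$, and its sign is that of the first nonzero component of $p$. Since $\lambda$ is bounded and $N_i\to\infty$, the minimizers of (2.3) converge on this interval to one endpoint of $U$. Thus $u$ ends saturated, which is a contradiction. □

**3. Exchange of time for energy on the braking arc.** We now determine how much of $\int u^2dt$ can be saved per unit of additional time. The facts about Legendre polynomials used below can be found in [12]. The normalization is $P_j(1)=1$.

Let $z=z_n$ be the largest zero of $P_n+P_{n-1}$. It is a node of the Radau quadrature. Put
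$$\kappa=\kappa_n=P_{n-1}(z)^2,\qquad \ell=\ell_n=\frac2{1-z},\qquad s_*=\frac2{1+z}=\frac{\ell}{\ell-1}. \tag{3.1}$$
The sum $P_n+P_{n-1}$ is negative at the largest zero of $P_{n-1}$ and positive on $[1,\infty)$. Hence $z<1$, and $z$ lies to the right of all zeros of $P_1,\dots,P_{n-1}$. In particular, $\kappa>0$ and $s_*>1$.

**Lemma 3.1.** Let $\pi$ be the orthogonal projection of $\chi$ in $L^2(0,s_*)$ onto the polynomials of degree less than $n$. Then the coefficient of $s^{n-1}$ in $\pi$ is positive, and
$$|\pi|<1\ \text{ on }[0,s_*),\qquad \pi\ge1\ \text{ on }[s_*,\infty),\qquad \int_0^{s_*}(\pi-\chi)^2ds=\kappa . \tag{3.2}$$

*Proof*: Substitute $t=(1+z)s-1$. Then $\pi$ becomes the projection $Q=\sum_{j<n}c_jP_j$ of the indicator function of $(z,1]$ in $L^2(-1,1)$. Its coefficients
$$c_j=\frac{2j+1}2\int_z^1P_j\,dt$$
are all positive, because $P_j>0$ on $[z,1]$ for $j<n$. Explicitly, $c_0=(1-z)/2$ and $c_j=(P_{j-1}(z)-P_{j+1}(z))/2$ for $j\ge1$. The sums $\sum c_j$ and $\sum(-1)^jc_j$ telescope, giving
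$$Q(1)=1-\tfrac12\bigl(P_n(z)+P_{n-1}(z)\bigr)=1,\qquad Q(-1)=(-1)^{n-1}P_{n-1}(z).$$

On $[-1,1)$ we have $|P_j|\le1$ and $|c_0+c_1t|<c_0+c_1$, so $|Q|<1$. On $[1,\infty)$ we have $P_j\ge1$, so $Q\ge1$. The leading coefficient of $Q$ is positive because $c_{n-1}>0$.

Put $E=\int_{-1}^1Q^2dt=\int_z^1Q\,dt$. The polynomial $(t-z)Q'$ has degree less than $n$, so
$$\int_{-1}^1(t-z)QQ'\,dt=\int_z^1(t-z)Q'\,dt .$$
Integration by parts turns this into
$$\tfrac12\bigl(1-z+(1+z)\kappa-E\bigr)=1-z-E .$$
The squared distance from $Q$ to the indicator function is therefore $1-z-E=(1+z)\kappa$. Since $dt=(1+z)\,ds$, the last relation in (3.2) follows. □

**Lemma 3.2.** For $a\in\{-m,1\}$ and small $\tau$, the state $x^a_\tau$ can be steered to zero in time $\ell\tau$ by a control with
$$\int u^2dt\le a^2\tau-\kappa(\ell-1)\tau+C\tau^2 .$$

*Proof*: On $[0,s_*]$ put $v=a\chi+\mathrm{sgn}(a)(\pi-\chi)$. This function has the moments of $a\chi$. By (3.2) it takes values in $U$, and $\sup_{[0,1]}|v|<1$. Orthogonality gives $\int\chi(\pi-\chi)\,ds=-\kappa$. Hence
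$$\int_0^{s_*}v^2ds=a^2(s_*-1)-(2|a|-1)\kappa\le a^2(s_*-1)-\kappa .$$
Apply part 2 of Lemma 1.1 with $S=s_*$ and $h=(\ell-1)\tau$. Then $(S-1)h=\tau$ and $Sh=\ell\tau$. □

The next lemma shows that the rate $\kappa$ cannot be improved. This remains true when the initial state is displaced within the cone
$$\mathcal C_a=\{\zeta:\ \mathrm{sgn}(a)\,\zeta_n\le-|\zeta|/2\},$$
which contains zero.

**Lemma 3.3.** Fix $M>1$ and let $\tau$ be small. Let $u$ steer $x^a_\tau+\zeta$, $\zeta\in\mathcal C_a$, to zero in time $T\le M\tau$. Then $d=T-\tau\ge0$, and $d=0$ only if $\zeta=0$ and $u\equiv a$.

Let $\bar x,\bar u$ be the braking arc followed by rest at zero for time $d$, and put $w=u-\bar u$. Then
$$|\zeta|\le Cd^n,\qquad \int_0^Ts^{j-1}|w|\,ds\le Cd^j\quad(1\le j\le n),\qquad \int_0^T|G(x)-G(\bar x)|\,ds\le C\tau d . \tag{3.3}$$
If $a=1$, then also
$$\int_0^Tu^2ds\ge\tau-(\kappa+C\tau)d . \tag{3.4}$$
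The constants do not depend on $\tau$, $\zeta$ or $u$.

*Proof*: We take $a=1$. For $a=-m$, the signs of $w$ and $\zeta$ are reversed in the proof of (3.3).

Suppose first that $d\ge0$. For $s>d$ we have $\bar u=1$, so $w\le0$. For small $\tau$ we also have $-(\Phi\zeta)_n\ge|\zeta|/4$. The last component of (1.3) gives
$$\tfrac14|\zeta|+\int_d^Tk_n|w|\,ds\le\int_0^dk_nw\,ds\le Cd^n . \tag{3.5}$$
If $d=0$, this forces $\zeta=0$ and $w=0$. The case $d<0$ is thereby excluded too, since we could extend $u$ by zero to duration $\tau$.

Let $d>0$. The first two estimates in (3.3) follow from (3.5), because $w$ is bounded and $s^{j-1}\le d^{j-n}s^{n-1}$ for $s\ge d$. Gronwall's inequality then gives $|x-\bar x|\le Cd$, which proves the third.

Put $I_j=\int_0^Ts^{j-1}w\,ds$. From (1.3) and (3.3),
$$I_j=-(j-1)!\,(\Phi\zeta)_j+O(\tau d^j).$$
For $j<n$ we have $|\zeta|\le Cd^n\le C\tau d^j$, so $|I_j|\le C\tau d^j$. For $j=n$, the sign of $(\Phi\zeta)_n$ gives $I_n\ge-C\tau d^n$. The leading coefficient of $\pi$ is positive. Therefore the polynomial $\pi_d(s)=\pi(s/d)$ satisfies
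$$\int_0^T\pi_dw\,ds\ge-C\tau d .$$

Now integrate the identity
$$u^2-\bar u^2=2\pi_dw+\bigl[(u-\pi_d)^2-(\bar u-\pi_d)^2\bigr]. \tag{3.6}$$
For $s>s_*d$ the bracket is nonnegative, because $u\le1=\bar u\le\pi_d$. For $s\le s_*d$ it is at least $-(\chi-\pi)^2(s/d)$. By (3.2), its integral over $[0,T]$ is at least $-\kappa d$. This proves (3.4). □

In particular, for small $\tau$ the minimum time from $x^a_\tau$ to zero equals $\tau$.

**4. The critical weight.** In this chapter $\lambda(u)=Ru^2$ with $R>0$. Define
$$\varepsilon^*=\frac1{R\kappa_n}=\frac1{R\,P_{n-1}(z_n)^2}. \tag{4.1}$$
For unscaled bounds, $R$ is to be replaced by $R\min(u_{\min}^2,u_{\max}^2)$. The cost of the braking arc from $x_\tau$ is
$$J_\tau=(1+\varepsilon R)\tau+O(\tau^2).$$

**Theorem 4.1.** Let the assumptions of Chapters 1 and 2 hold, with $\lambda(u)=Ru^2$ and $\varepsilon>\varepsilon^*$. Then:

1. The problem is regular for every $T_{\min}>0$. In particular, $V_\infty$ is locally Lipschitz on all of $X$.
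2. There are $\tau_0,C>0$, depending on $\varepsilon$ but not on $T_{\min}$, such that for $T_{\min}\le\tau\le\tau_0$ every solution of $\mathbf P_\infty(x_\tau)$ has horizon $T\ge\ell_n\tau-C\tau^2$.

*Proof*: Put $\gamma=\varepsilon R\kappa-1>0$. Suppose that a trajectory reaches zero with a control that ends saturated. Replace its last $\tau$ time units by the control of Lemma 3.2. The horizon increases, so the condition $T\ge T_{\min}$ is preserved. The integral of $G$ over either final part is $O(\tau^2)$. Thus the change of the cost is at most
$$-\gamma(\ell-1)\tau+C\tau^2, \tag{4.2}$$
which is negative for small $\tau$. Lemma 2.2 now gives 1.

For 2, we may assume that $T\le\ell\tau$. Lemma 3.3 with $\zeta=0$, together with (4.2), gives
$$-(\gamma+C\tau)(T-\tau)\le V_\infty(x_\tau)-J_\tau\le-\gamma(\ell-1)\tau+C\tau^2 .$$
Hence $T\ge\ell\tau-C\tau^2$. □

**Theorem 4.2.** Let the assumptions of Chapters 1 and 2 hold, with $\lambda(u)=Ru^2$ and $0\le\varepsilon\le\bar\varepsilon<\varepsilon^*$. There is $\tau_0>0$, depending on $\bar\varepsilon$ but not on $T_{\min}$, such that for $T_{\min}\le\tau\le\tau_0$:

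1. The time optimal control $u\equiv1$, $T=\tau$, is the only solution of $\mathbf P_\infty(x_\tau)$.
2. For small $\zeta\in\mathcal C_1$ we have $V_\infty(x_\tau+\zeta)-V_\infty(x_\tau)\asymp|\zeta|^{1/n}$.
3. For every closed ball $Z\subset X$ of positive radius centred at $x_\tau$,
$$\Lambda_\rho(Z)\asymp\rho^{(n-1)/(2n-1)},\qquad \mu_\rho(Z)\asymp\rho^{-n/(2n-1)}\qquad\text{as }\rho\to\infty .$$

*Proof*: Take $M=3+\bar\varepsilon R$. Consider any control that steers $x_\tau+\zeta$, $\zeta\in\mathcal C_1$, to zero in time $T$. If $T>M\tau$, its cost is at least $J_\tau+\tau$. Otherwise Lemma 3.3 gives
$$J-J_\tau\ge(1-\bar\varepsilon R\kappa-C\tau)d\ge cd,\qquad d\ge c|\zeta|^{1/n}. \tag{4.3}$$
For $\zeta=0$ this proves 1. For small $\zeta$ it gives the lower bound in 2. The upper bounds in 2 and 3 follow from Lemma 2.1.

It remains to prove the lower bounds in 3. Put $\nu=\rho^{-n/(2n-1)}$. For $x$ near $x_\tau$, a solution of $\mathbf P_\rho(x)$ ends within $C\nu$ of zero. Solve (1.1) backwards from zero with the same control and horizon. We obtain an initial state $x'$ with
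$$|x'-x|\le C_1\nu,\qquad V_\infty(x')\le V_\rho(x)+C_2\nu ,$$
where $C_1,C_2$ do not depend on $x$ or $\rho$.

Choose $x=x_\tau-3C_1\nu e_n$. Then $\zeta=x'-x_\tau$ satisfies $\zeta_n\le-2C_1\nu$ and $|\zeta|\le4C_1\nu$, so $\zeta\in\mathcal C_1$. By 2 and the inequality $V_\rho\le V_\infty$,
$$V_\rho(x)-V_\rho(x_\tau)\ge c\nu^{1/n}-C_2\nu .$$
Since $n\ge2$, for large $\rho$ we get
$$\Lambda_\rho\ge c\nu^{1/n-1}=c\rho^{(n-1)/(2n-1)}.$$
The second estimate in (2.2) then gives $\mu_\rho\ge c\nu$. □

Thus, below $\varepsilon^*$ and for a short minimal horizon, all three exponents are the same as without the integral term.

In the closed loop, each solution is applied for a sampling time $\delta\le T_{\min}$, and the weight at the $i$-th sampling moment is $\varepsilon_i$.

**Conclusion 4.1.**

1. Let $\rho=\infty$ and $\varepsilon_i\le\bar\varepsilon<\varepsilon^*$. Let the loop start at $x_\tau$ with $T_{\min}\le\tau\le\tau_0$. Whatever the sequence $\varepsilon_i$, the controller selects full braking at every sampling moment at which the remaining braking time is at least $T_{\min}$.
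2. Let $\varepsilon>\varepsilon^*$ be constant, and add to (1.1) a disturbance bounded by a small $\eta$. Suppose that the optimal horizon at $x$ is at least $T_{\min}+\delta$. Suppose also that $x$, its predicted successor and its actual successor $x^+$ lie in a fixed closed ball $Z\subset X$. Then
$$V_\rho(x^+)\le V_\rho(x)-\delta(1-C\eta)$$
for all large $\rho$, with $C$ independent of $\rho$.

*Proof*: Statement 1 follows by repeated use of Theorem 4.2. In 2, the remainder of the optimal control is admissible at the predicted successor, so the value there is at most $V_\rho(x)-\delta$. The two successors differ by at most $C\eta\delta$, and Theorem 4.1 applies. □

**5. Convex control costs.** With a quadratic control cost and a short minimal horizon, a small weight does not give regularity. We now determine the control costs for which it does.

**Theorem 5.1.** Let the assumptions of Chapters 1 and 2 hold. The problem is regular for all $\varepsilon>0$ and all $T_{\min}>0$ if and only if
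$$\int_{-m}^0|\lambda'(u)|^{n/(n-1)}du=\infty\qquad\text{and}\qquad\int_0^1|\lambda'(u)|^{n/(n-1)}du=\infty . \tag{5.1}$$
If the integral adjacent to the endpoint $a$ is finite, then for all sufficiently small $\varepsilon$ the statements of Theorem 4.2 hold with $x^a_\tau$, $\mathcal C_a$ and $u\equiv a$.

*Proof*: There are two cases.

**Case A.** Let (5.1) hold and let $\varepsilon>0$. By Lemma 2.2, it suffices to improve all short braking arcs without shortening the horizon. Fix $a\in\{-m,1\}$ and put
$$\varphi(\vartheta)=\lambda(a)-\lambda(a(1-\vartheta)),\qquad 0\le\vartheta\le1 .$$
This function is continuous, concave and nondecreasing, with $\varphi(0)=0$. For $K>0$ and $s\ge1$, let $\beta(s)$ be the measure of the set $\{\vartheta\in(0,1):\varphi'(\vartheta)>Ks^{n-1}\}$. Since $\varphi'$ is nonincreasing,
$$\varphi(\beta(s))\ge Ks^{n-1}\beta(s). \tag{5.2}$$
By Fubini's theorem and (5.1),
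$$\int_1^\infty s^{n-1}\beta(s)\,ds=\frac1n\int_0^1\Bigl((\varphi'/K)^{n/(n-1)}-1\Bigr)_+d\vartheta=\infty .$$

Fix $\gamma_0>0$ so small that any $n$ numbers of modulus at most $m\gamma_0$ are the moments on $[0,1]$ of a polynomial bounded there by $1/2$. This number does not depend on $K$. Choose $S$ such that $\int_1^Ss^{n-1}\beta\,ds=\gamma_0$.

Put $v=a(1-\beta)$ on $(1,S]$. On $[0,1]$, let $v$ be a polynomial bounded by $1/2$ with moments $a\int_1^Ss^{j-1}\beta\,ds$. Then $v$ has the moments of $a\chi$.

Replace the braking arc of duration $(S-1)h$ by the control from part 2 of Lemma 1.1. By (5.2), the change of the cost is at most
$$h\bigl(1+\varepsilon\max_U\lambda-\varepsilon K\gamma_0\bigr)+O(h^2).$$
Choose $K$ so that the bracket is negative. The cost then decreases for all small $h$.

**Case B.** Let one of the integrals be finite. We take $a=1$, since the other endpoint is treated in the same way. We have $\lambda'\le0$ on $(-m,0)$ and $\lambda'\ge0$ on $(0,1)$. Hence, for $u\in U$ and $\sigma\ge0$,
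$$\lambda(1)-\lambda(u)\le\sigma(1-u)+\int_0^1(\lambda'(v)-\sigma)_+\,dv .$$
In the setting of Lemma 3.3, with $M=3$ and $d>0$, put $\sigma=(s/d)^{n-1}$ and integrate over $d<s<T$. For $s<d$ we have $\lambda(\bar u)=0\le\lambda(u)$. By (3.3),
$$\int_0^T\bigl(\lambda(\bar u)-\lambda(u)\bigr)ds\le Cd+\frac{n-1}n\,d\int_0^1\lambda'(v)^{n/(n-1)}dv\le Cd .$$

For small $\varepsilon$, the braking arc costs $J_\tau\le2\tau$. We therefore have $J-J_\tau\ge d/2$ if $T\le3\tau$, and $J-J_\tau\ge\tau$ otherwise. This replaces (4.3), and the rest of the proof of Theorem 4.2 applies unchanged. In particular, the problem is not regular for small $\varepsilon$ and $T_{\min}$. □

**Conclusion 5.1.** Let $U=[-1,1]$ and $\lambda(u)=1-(1-u^2)^\alpha$, where $0<\alpha\le1$. The problem is regular for all positive $\varepsilon$ and $T_{\min}$ if and only if $\alpha\le1/n$. Moreover, on each closed ball in $X$, every optimal horizon satisfies
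$$T\le\max(T^*(x),T_{\min})+C\varepsilon ,$$
where $T^*$ is the minimum time to zero and $C$ does not depend on $\varepsilon$ or $\rho$.

*Proof*: Condition (5.1) means that $(1-\alpha)n/(n-1)\ge1$. For the estimate, use $T\le V_\rho\le V_\infty$. Then bound $V_\infty$ by the cost of a time optimal control, followed by rest at zero if necessary. □

Thus, for $\alpha\le1/n$, regularity is compatible with an arbitrarily small loss of time. The constants in Definition 2.1 then depend on $\varepsilon$.

**6. Examples.** The first values of the constants (3.1) are as follows.

| $n$ | $z_n$ | $R\varepsilon^*=1/\kappa_n$ | $\ell_n$ |
|---|---|---|---|
| 2 | $1/3$ | $9$ | $3$ |
| 3 | $(1+\sqrt6)/5$ | $29/2+3\sqrt6\approx21.85$ | $4+\sqrt6\approx6.45$ |
| 4 | $\approx0.8228$ | $\approx39.82$ | $\approx11.29$ |

For large $n$ we use the Mehler–Heine formula [12, Theorem 8.1.1]. It states that $P_n(\cos(\theta/n))\to J_0(\theta)$ locally uniformly in the complex plane, where $J_0$ is the Bessel function. Hence $n\arccos z_n\to j_0$, the first positive zero of $J_0$.

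The identity $(1-t^2)P_n'=n(P_{n-1}-tP_n)$ gives $P_{n-1}(z_n)=(1-z_n)P_n'(z_n)/n$. Differentiating the Mehler–Heine formula, we obtain
$$\frac1{\kappa_n}\sim\frac{4n^2}{j_0^2J_0'(j_0)^2}\approx2.57n^2,\qquad \ell_n\sim\frac{4n^2}{j_0^2}\approx0.69n^2 .$$

**Example 6.1.** Consider the chain of $n$ integrators with $G=0$, $\lambda=u^2$, $\rho=\infty$ and any $\tau\ge T_{\min}$. For $\zeta=0$, the remainders in Lemma 3.2 and in (3.4) vanish, and no restriction on $\tau$ or $T$ is needed.

For $0<d\le(\ell-1)\tau$, the control $\min(\pi(s/d),1)$ steers $x_\tau$ to zero in time $\tau+d$ with energy exactly $\tau-\kappa d$. For larger $d$ we have $T<s_*d$, and (3.6) shows that the energy exceeds $\tau-\kappa d$. Consequently:

- for $\varepsilon<\varepsilon^*$, the optimal horizon is $\tau$;
- for $\varepsilon=\varepsilon^*$, the optimal horizons fill the interval $[\tau,\ell\tau]$;
- for $\varepsilon>\varepsilon^*$, every optimal horizon is at least $\ell\tau$.

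For the double integrator, full braking costs $(1+\varepsilon)\tau$. The control $u(t)=1-4t/(9\tau)$, $0\le t\le3\tau$, reaches the same target at cost $(3+7\varepsilon/9)\tau$. The two costs agree at $\varepsilon=9$.

**Example 6.2.** The pendulum in [1] is $\dot x_1=x_2$, $\dot x_2=\sin x_1+0.3u$, with $|u|\le1$ and $R=500$. It is of chain type, so $\varepsilon^*=9/500=0.018$.

**Example 6.3.** The pendulum on a cart in [1] has cart position $x_1$, angle $x_2$ and velocities $x_3,x_4$. Its mechanical energy grows at most at the rate $ux_3$, so trajectories are bounded on bounded time intervals. With $p=x_4-x_3\cos x_2$, the model gives
$$\dot x_1=x_3,\qquad \dot x_2=p+x_3\cos x_2,\qquad \dot p=\sin x_2-b_3x_4+x_3x_4\sin x_2 .$$
In the coordinates $(x_1,x_2,p,x_3)$, the control enters only the equation for $x_3$. The linearization of the three displayed equations, with input $x_3$, has controllability determinant $-1$. Hence the full linearization is controllable.

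Bring it to the controller canonical form by a linear change of variables. The last three new coordinates span the linear functions of $x_1,x_2,p$. Under $D_h$, the variables $x_1,x_2,p$ are therefore $O(h^2)$, while $x_3,x_4$ are $O(h)$. All nonlinear terms in the displayed equations are then $O(h^4)$, so the plant is of chain type.

For $R=6.46$ and $|u|\le3.9351$ we obtain $\varepsilon^*\approx39.82/100.03\approx0.398$.

In both examples from [1], the critical weight lies inside the interval $[0,1]$ over which the algorithm adapts $\varepsilon$. Part 1 of Theorem 4.1 applies to the minimal horizons used there. We have not estimated $\tau_0$, so we do not assert that Theorem 4.2 applies to those particular horizons.

**Conclusions.** For single-input plants of chain type with a quadratic control cost, the weight (4.1) separates two kinds of behaviour. Above it, the local Lipschitz constant of the optimal cost stays bounded as the terminal penalty grows. Below it, for a short minimal horizon, sensitivity and precision near the braking arc have the same orders as without the integral term.

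With the exact terminal condition, passing this weight lengthens short braking manoeuvres by a factor that is asymptotically at least $\ell_n$. A gradual increase of the weight therefore need not produce a gradual change of the control. Among continuous convex control costs, condition (5.1) identifies those for which every positive weight gives regularity for every minimal horizon.

The results concern the optimal cost and the terminal error, and they do not assert continuity of the feedback. The case $\varepsilon=\varepsilon^*$ for a general plant, plants with several inputs and plants that are not of chain type remain open. Control costs with the steepness required by (5.1) resemble the barrier terms used for numerical smoothing [5], and a comparison of the two would be useful.

**References.**

[1] Bania P. 2007: *A Quasi Time Optimal Receding Horizon Control*. arXiv:math/0703458.

[2] Bardi M., Capuzzo-Dolcetta I. 1997: *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, Boston.

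[3] Cannarsa P., Rifford L. 2008: *Semiconcavity results for optimal control problems admitting no singular minimizing controls*. Ann. Inst. H. Poincaré Anal. Non Linéaire 25:773–802.

[4] Colombo G., Nguyen K. T., Nguyen L. V. 2012: *Non-Lipschitz points and the SBV regularity of the minimum time function*. arXiv:1211.7039.

[5] Bertrand R., Epenoy R. 2002: *New smoothing techniques for solving bang-bang optimal control problems: numerical results and statistical interpretation*. Optimal Control Applications and Methods 23:171–197.

[6] Hermes H. 1991: *Nilpotent and high-order approximations of vector field systems*. SIAM Review 33:238–264.

[7] Ito K., Kunisch K. 2010: *Semismooth Newton methods for time-optimal control for a class of ODEs*. SIAM J. Control Optim. 48:3997–4013.

[8] Michalska H., Mayne D. Q. 1993: *Robust receding horizon control of constrained nonlinear systems*. IEEE Transactions on Automatic Control 38:1623–1633.

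[9] Motta M., Sartori C. 2003: *Minimum time with bounded energy, minimum energy with bounded time*. SIAM J. Control Optim. 42:789–809.

[10] Rösmann C., Makarow A., Bertram T. 2020: *Stabilizing Quasi-Time-Optimal Nonlinear Model Predictive Control with Variable Discretization*. arXiv:2004.09561.

[11] Silva C., Trélat E. 2010: *Smooth regularization of bang-bang optimal control problems*. IEEE Transactions on Automatic Control 55:2488–2499.

[12] Szegő G. 1975: *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

[13] Verriest E. I., Lewis F. L. 1991: *On the linear quadratic minimum-time problem*. IEEE Transactions on Automatic Control 36:859–863.
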